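# Cache-aided Multiuser Private Information Retrieval with Coded Prefetching and Linear Answers: The Exact Many-User Load for Caches up to Order √K

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multiuser private information retrieval (MuPIR), $K_{\rm u}$ users with caches of size $M$ retrieve messages from a library of $K$ messages replicated at $N$ databases, and no single database may learn the demands. For general $K$, the best published scheme is the product design, whose guarantee is a factor of $8$. This paper allows arbitrary prefetching, including nonlinear prefetching, and assumes that the answers are linear in the messages. We give a binary scheme that, for any number of users and any $p\in[0,1]$, approaches the memory-load pair
$$\Big(\tfrac{N-1}{N-p}\,(p+p^2+\cdots+p^K),\ \tfrac{KN(1-p)}{N-p}\Big).$$
We prove that, in the limit of many users, no scheme with linear answers does better when $p\le\max\{1/2,\,1-2/\sqrt K\}$. This gives the exact many-user load under linear answers for every $K$, every $N$ and all $M\le\max\{1/2,\sqrt K/2-2\}$. At every memory size, we determine that load within a factor of $1+O(K^{-1/2})$. If the caches are also linear, the optimal load is determined within a factor of $1+o(1)$ as soon as $K\to\infty$ and $K_{\rm u}(M+1)/K\to\infty$.

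## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch one of $K$ messages from $N$ replicated databases without telling any single database which one. Sun and Jafar (SJ) [2] showed that the minimum download is $1+\frac1N+\cdots+\frac1{N^{K-1}}$ messages. Tandon [3] showed that a cache of size $M$ known to the databases scales this by exactly $1-M/K$. With several users, caches also create multicast opportunities, as in the coded caching scheme of Maddah-Ali and Niesen (MAN) [4]. Without privacy, the optimal load under uncoded prefetching is known [5]. Coded prefetching does better when the caches are small [6]–[8], but its optimum is known only in special cases; see [9] for a recent account.

Cache-aided multiuser PIR (MuPIR) [10] joins the two problems. The *product design* of [10] combines the MAN and SJ schemes. It is optimal within a factor of $8$, and exactly optimal when $M\ge K(K_{\rm u}-1)/K_{\rm u}$. The same work studies coded prefetching for two messages and two users. Zhang, Wan, Sun, Ji and Caire [11] improved on the product design for two messages and any number of users, with uncoded prefetching, by adding uncached extra bits to each message. Later work reduced the subpacketization [12], and obtained one small-memory point in a variant where the databases do not know which user holds which cache [13]. These works leave open the shape of the trade-off for general $K$, and how its dependence on $N$ reflects the cost of privacy.

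In this paper we address both questions for schemes with linear answers.

1. We give a scheme with coded prefetching for all $K$, $K_{\rm u}$ and $N$. The users generate their queries independently of one another.
2. We prove that it is exactly optimal in the limit of many users, against arbitrary prefetching, for caches up to order $\sqrt K$.
3. We prove a lower bound for all memory sizes. In the many-user limit, the better of the new scheme and the product design is within a factor of $1+O(K^{-1/2})$ of it. For linear caches we also give an explicit bound for every finite $K_{\rm u}$.

Several ingredients come from earlier work. The answers have the form "an extra bit plus a randomly weighted MAN sum", which is that of the last database in [11]. Caching sums across messages goes back to [6], and virtual users to [14], [15]. The demands are hidden by additive sharing, as in [1], [16]. The converse fixes the query of one database, as in [2], and uses the uncrossing technique for submodular functions [17].

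*Notation convention:* $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. Binomial coefficients with a negative lower index are zero. Entropies are measured in symbols of the message field $\mathbb F$. For a subspace $B$, $W\bmod B$ is the coset of $B$ containing $W$.

## II. Problem Formulation

Each of $N\ge2$ non-colluding databases (DBs) stores $K\ge2$ independent messages $W=(W_1,\dots,W_K)$. Each message is uniform on $\mathbb F^L$, where $\mathbb F$ is a finite field. User $u\in[K_{\rm u}]$ caches a deterministic function $Z_u$ of $W$, with $H(Z_u)\le ML$. The DBs know these functions.

Given the demands $\boldsymbol\theta\in[K]^{K_{\rm u}}$, the users generate discrete random queries $Q_1,\dots,Q_N$, independently of $W$ and possibly in cooperation. DB $n$ broadcasts an answer $A_n$, which is a function of $(Q_n,W)$. Decodability requires, for every $\boldsymbol\theta$,
$$H(W_{\theta_u}\mid Q_{1:N},A_{1:N},Z_u)=0,\qquad u\in[K_{\rm u}].\tag{1}$$
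Privacy requires that the law of each $Q_n$ not depend on $\boldsymbol\theta$. Since the queries are independent of $W$, this is equivalent to the privacy constraint of [10], [11]. The *load* is
$$R=\frac1L\sum_{n=1}^N H(A_n\mid Q_n).$$
Conditioning on $Q_n$ only strengthens the converses. Our schemes have answers of fixed length.

A scheme has *linear answers* if $A_n$ is a linear function of $W$ for each value of $Q_n$. It is *linear* if the caches are also linear in $W$. Let $R^\star_{K_{\rm u}}(M)$ be the infimum of the load over all fields, message sizes and schemes with linear answers. Let $R^{\rm lin}_{K_{\rm u}}(M)\ge R^\star_{K_{\rm u}}(M)$ be the infimum over linear schemes. Both are nondecreasing in $K_{\rm u}$, because extra users can be given fixed demands. The *many-user load* is
$$R^\star_\infty(M)=\lim_{K_{\rm u}\to\infty}R^\star_{K_{\rm u}}(M).$$

## III. Main Results

For $p\in[0,1]$, define
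$$M_p=\frac{N-1}{N-p}\sum_{j=1}^Kp^j,\qquad R_p=\frac{KN(1-p)}{N-p}.\tag{2}$$
As $p$ goes from $0$ to $1$, $M_p$ increases continuously from $0$ to $K$.

**Theorem 1.** For all $K,K_{\rm u},N$ and $p\in[0,1]$, we have $R^{\rm lin}_{K_{\rm u}}(M_p)\le R_p$. The bound is approached by binary schemes in which the users generate their queries independently.

*Proof:* See Section V. ∎

**Theorem 2.** For all $K,N\ge2$ and $0\le p\le\max\{1/2,\,1-2/\sqrt K\}$, the many-user load under linear answers and arbitrary prefetching is
$$R^\star_\infty(M_p)=R_p.$$
This range of $p$ covers all $M\le\max\{1/2,\ \sqrt K/2-2\}$.

*Proof:* Achievability is Theorem 1. The converse is proved in Section VI. ∎

For $0\le M<K$, let $\rho$ be the unique root in $[0,1-M/K]$ of
$$(N-1)M\rho=(N-\rho)\Big(1-\frac MK-\rho\Big).\tag{3}$$
Put $\underline R(M)=K\rho$ and $\epsilon_K=\sqrt{3/K}+3/K$.

**Theorem 3.** For all $K,N\ge2$ and $0\le M<K$,
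$$\underline R(M)\le R^\star_\infty(M)\le(1+\epsilon_K)\,\underline R(M).\tag{4}$$
For linear schemes and every $K_{\rm u}$,
$$\frac{T}{T+1}\,\underline R(M)\le R^{\rm lin}_{K_{\rm u}}(M)\le(1+\epsilon_K)\,\underline R(M),\tag{5}$$
where $T=\lfloor K_{\rm u}(K+(K-1)M)/K^2\rfloor$.

*Proof:* See the Appendix. ∎

The converses in Theorem 2 and (4) use a number of users that is exponential in $K$. In contrast, (5) is asymptotically tight as soon as $K\to\infty$ and $K_{\rm u}(M+1)/K\to\infty$.

**Corollary 1 (Large libraries).** Fix $N$ and $M$, and let $K\to\infty$. Then $R^\star_\infty(M)/K$ tends to the smaller root of
$$\rho^2-\big(N+1+(N-1)M\big)\rho+N=0.$$
The same holds for $R^{\rm lin}_{K_{\rm u}}(M)/K$ whenever $K_{\rm u}/K\to\infty$.

*Proof:* Let $K\to\infty$ in (3)–(5), noting that $T\ge\lfloor K_{\rm u}/K\rfloor$. ∎

The table compares the limits of $R/K$ for $N=2$, as $K_{\rm u}\to\infty$ and then $K\to\infty$. The last row is $(1-e^{-M})/M$, from [5].

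| | $M=1$ | $M=2$ | $M=4$ |
|---|---|---|---|
| Product design with memory sharing | 0.875 | 0.750 | 0.500 |
| Optimum with linear answers (Corollary 1) | 0.586 | 0.438 | 0.298 |
| Optimum of uncoded prefetching *without privacy* | 0.632 | 0.432 | 0.245 |

The product design thus loses a constant factor at these memory sizes. At $M=1$, the new private scheme even beats every non-private scheme with uncoded prefetching.

*Remark.* The formula of Theorem 2 cannot hold beyond order $\sqrt K$. Fix $N$, let $M_p=M=2\sqrt K$, and let $K\to\infty$. Expanding (2) gives
$$R_p=\tfrac{NK}{(N-1)M}\Big(1-\tfrac{N+1}{(N-1)M}+o(1/M)\Big).$$
The product design achieves at most $\frac{NK}{(N-1)M}(1-\frac4M)$ by (19) below, which is smaller for large $K$.

## IV. Example

**Example 1 (Achievability of $(7/36,5/3)$).** Let $(K,K_{\rm u},N)=(2,3,2)$. We use six labels $\mathcal D=[3]\times[2]$, one for each pair of a user and a possible demand.

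*1) Cache placement:* Message $k$ consists of two symmetric binary $6\times6$ arrays $X_{k,1},X_{k,2}$ with zero diagonal, and a binary vector $Y_k$ of length $6$. All are indexed by $\mathcal D$, and $L=36$. With $\tilde X_k=X_{k,1}+X_{k,2}$, user $u$ stores the seven bits
$$Z_u(j)=\tilde X_1((u,1),j)+\tilde X_2((u,2),j),\quad j\in\mathcal D,\qquad Z_u'=Y_1((u,1))+Y_2((u,2)).$$

*2) Private delivery:* Let $d$ be the indicator vector of $\{(u,\theta_u):u\in[3]\}$, and let $g$ be uniform on $\mathbb F_2^{\mathcal D}$. The queries are $q_1=g+d$ and $q_2=g$. For both $k$ and all pairs $\{i,j\}$, DB $n$ sends
$$X_{k,n}(i,j)+q_n(i)Y_k(j)+q_n(j)Y_k(i).$$

*Decodability:* Adding the two answers gives $S_k(i,j)=\tilde X_k(i,j)+d(i)Y_k(j)+d(j)Y_k(i)$. This also holds for $i=j$, where both sides are zero. Then
$$S_1((u,1),j)+S_2((u,2),j)=Z_u(j)+Y_{\theta_u}(j)+d(j)Z_u'.$$
User $u$ therefore obtains $Y_{\theta_u}$. It then reads $X_{\theta_u,1}$ and $X_{\theta_u,2}$ from the answers.

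*Privacy:* Each $q_n$ is uniform.

*Performance:* The DBs send $60$ bits, so $R=5/3$. The best load with uncoded prefetching at $M=7/36$ is $2-3M/2=41/24$ [11], which is larger. ◊

## V. General Achievable Scheme

This section proves Theorem 1. The cases $p=0$ and $p=1$ are trivial.

Fix a set $\mathcal D\supseteq[K_{\rm u}]\times[K]$ of $D$ labels. The additional labels are dummies. Fix $t\in[D]$, and first let $p=t/(D+1)$.

A *block of order $s$* is a binary vector indexed by the $s$-subsets of $\mathcal D$. Blocks of negative order are zero. For $g\in\mathbb F_2^{\mathcal D}$ and $i\in\mathcal D$, define
$$(g\wedge Y)_{\mathcal S}=\sum_{j\in\mathcal S}g_jY_{\mathcal S\setminus\{j\}},\qquad(\partial_iY)_{\mathcal T}=\begin{cases}Y_{\mathcal T\cup\{i\}},&i\notin\mathcal T,\\0,&i\in\mathcal T.\end{cases}$$
The first operation raises the order by one and the second lowers it by one. They satisfy the standard exterior-algebra identity
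$$\partial_i(g\wedge Y)+g\wedge\partial_iY=g_iY.\tag{6}$$
To check it, consider the entry $\mathcal T$. If $i\notin\mathcal T$, the terms $g_jY_{(\mathcal T\cup\{i\})\setminus\{j\}}$ with $j\in\mathcal T$ occur twice and cancel, leaving $g_iY_{\mathcal T}$. If $i\in\mathcal T$, only the term $j=i$ of $g\wedge\partial_iY$ remains.

Split $W_k$ into $N$ blocks $X_{k,n}$ of order $t$ and $N-1$ blocks $Y_{k,b}$ of order $t-1$. Thus
$$L=N\binom Dt+(N-1)\binom D{t-1}=(N-p)\binom{D+1}t.$$

*1) Cache placement:* For each $b\in[N-1]$, user $u$ stores
$$Z_{u,b}=\sum_{k=1}^K\partial_{(u,k)}(X_{k,b}+X_{k,N}),\qquad Z'_{u,b}=\sum_{k=1}^K\partial_{(u,k)}Y_{k,b}.$$

*2) Private delivery:* Let $d$ be the indicator vector of $\{(u,\theta_u):u\in[K_{\rm u}]\}$. Let $g_1,\dots,g_{N-1}$ have independent uniform entries on $[K_{\rm u}]\times[K]$ and zeros on the dummies. DB $n$ receives the vectors
$$q_{n,b}=g_b+\mathbb 1\{n=b\}\,d,\qquad b\in[N-1].$$
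User $u$ generates the entries indexed by $\{u\}\times[K]$ on its own. DB $n$ returns
$$A_{n,k}=X_{k,n}+\sum_{b=1}^{N-1}q_{n,b}\wedge Y_{k,b},\qquad k\in[K].$$

*Decodability:* We have $A_{b,k}+A_{N,k}=X_{k,b}+X_{k,N}+d\wedge Y_{k,b}$. By (6),
$$\sum_{k=1}^K\partial_{(u,k)}(A_{b,k}+A_{N,k})=Z_{u,b}+d\wedge Z'_{u,b}+Y_{\theta_u,b}.$$
The queries determine $d$, so user $u$ obtains every $Y_{\theta_u,b}$. It then obtains $X_{\theta_u,n}$ from $A_{n,\theta_u}$.

*Privacy:* For every $\boldsymbol\theta$, the query to each DB has the law of $(g_1,\dots,g_{N-1})$.

*Performance:* The load is $KN\binom Dt/L=R_p$. An entry $\mathcal T$ of a cached block is identically zero if $\mathcal T\supseteq\{u\}\times[K]$. By Pascal's rule, each user therefore stores at most
$$(N-1)\left[\binom{D+1}{t-1}-\binom{D+1-K}{t-1-K}\right]=(N-1)\sum_{j=1}^K\binom{D+1-j}{t-j}$$
bits. Since $\binom{D+1-j}{t-j}\le p^j\binom{D+1}t$, this is at most $M_pL$.

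For arbitrary $p\in(0,1)$, take $t=\lfloor p(D+1)\rfloor$ and let $D\to\infty$. ∎

## VI. Converse

This section proves Theorem 2. We show that a single cache must pay for $K$ successive rounds of decoding, one for each message. Every round takes place inside the kernel of one DB's answer.

### A. Kernels and rank functions

Consider a scheme with linear answers and load $R$. Let $\omega=(n,Q_n)$, with $n$ uniform on $[N]$. By privacy, the law of $\omega$ does not depend on the demands. Given $\omega$ and any $\boldsymbol\theta$, we may therefore draw the other $N-1$ queries from their conditional law. We call this a *completion* of $\omega$ for $\boldsymbol\theta$.

Let $V\subseteq\mathbb F^{KL}$ be the kernel of the answer specified by $\omega$. Let $\Lambda$ be the common kernel of the $N$ answers of a completion. For every $\boldsymbol\theta$,
$$\Lambda\subseteq V,\qquad\mathbb E\dim V=(K-R/N)L,\qquad\mathbb E\dim\Lambda\ge(K-R)L.\tag{7}$$

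For a subspace $B$, write $B^{\langle k\rangle}=\{w\in B:w_k=0\}$. We repeatedly use the following consequence of the subadditivity of codimension:

(∗) If $m$ subspaces of $B$ have trivial intersection, their dimensions sum to at most $(m-1)\dim B$.

A *rank function* is a monotone function $\phi$ on subspaces with $\phi(0)=0$ and
$$\phi(B+B')+\phi(B\cap B')\le\phi(B)+\phi(B').$$
We say that $\phi$ *resolves $k$ on $C$* if
$$\phi(B)-\phi(B')=\dim B-\dim B'\quad\text{whenever }B^{\langle k\rangle}\subseteq B'\subseteq B\subseteq C.$$

**Lemma 1.** For any function $Z$ of $W$, $\phi_Z(B)=H(Z\mid W\bmod B)$ is a rank function. If $W_k$ is a function of $(Z,W\bmod C)$, then $\phi_Z$ resolves $k$ on $C$.

*Proof:* Monotonicity and $\phi_Z(0)=0$ are clear. Write
$$\phi_Z(B)=H(Z,W\bmod B)-KL+\dim B.$$
The cosets modulo $B$ and $B'$ jointly determine the coset modulo $B\cap B'$, and each determines the coset modulo $B+B'$. Submodularity of entropy gives the first claim.

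For $B\subseteq C$, the pair $(Z,W\bmod B)$ determines $W_k$, and hence $W\bmod B^{\langle k\rangle}$. So $H(Z,W\bmod B')=H(Z,W\bmod B)$ for all $B'$ between $B^{\langle k\rangle}$ and $B$. ∎

In particular, by (1), $\phi_{Z_u}$ resolves $\theta_u$ on $\Lambda$. It is bounded by $ML$. Neither fact requires $Z_u$ to be linear.

### B. Sorting subspaces

Given subspaces $C_1,C_2,\dots$ of a space $U$, put $E_{-1}^{(i)}=0$, $E_s^{(0)}=U$ for $s\ge0$, and
$$E_s^{(i)}=E_{s-1}^{(i-1)}+\big(E_s^{(i-1)}\cap C_i\big).$$
We call this *sorting* the $C_i$ in $U$. By induction, $E_s^{(i)}$ increases with $s$, and it is monotone in $U,C_1,\dots,C_i$. For a rank function $\phi$, let
$$\Phi_s^{(i)}=\sum_{s'=0}^{s}\phi\big(E_{s'}^{(i)}\big),\qquad\Delta_s^{(i)}=\sum_{s'=0}^{s}\dim E_{s'}^{(i)}.$$

**Lemma 2.** For $s\ge0$ and $i\ge1$,
$$\Phi_s^{(i)}\le\Phi_{s-1}^{(i-1)}+\phi\big(E_s^{(i-1)}\cap C_i\big),\tag{8}$$
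$$\Phi_{i-1}^{(i)}\le\phi(C_1)+\cdots+\phi(C_i),\tag{9}$$
with equality in both when $\phi=\dim$. Moreover,
$$\Delta_s^{(i)}\ge(s+1)\dim U-\sum_{i'=1}^i(\dim U-\dim C_{i'}).\tag{10}$$

*Proof:* The two summands of $E_s^{(i)}$ intersect in $E_{s-1}^{(i-1)}\cap C_i$. Hence
$$\phi\big(E_s^{(i)}\big)\le\phi\big(E_{s-1}^{(i-1)}\big)+\phi\big(E_s^{(i-1)}\cap C_i\big)-\phi\big(E_{s-1}^{(i-1)}\cap C_i\big),$$
with equality for $\dim$. Summing over $s$ gives (8). Since $E_{i-1}^{(i-1)}=U$, iterating (8) with $s=i-1$ gives (9). The equality case of (8) gives
$$\Delta_s^{(i-1)}-\Delta_s^{(i)}=\dim E_s^{(i-1)}-\dim\big(E_s^{(i-1)}\cap C_i\big)\le\dim U-\dim C_i,$$
which proves (10). ∎

We also use the following inequality for $y\ge0$ and $a>0$. It holds because the trapezoid rule overestimates the integral of a convex function:
$$\sum_{l\ge1}(y-la)^+\ge\frac{y^2}{2a}-\frac y2.\tag{11}$$

**Lemma 3.** Let $U$ be a random subspace. Let $C,C_1,\dots,C_r\subseteq U$ be i.i.d. conditionally on some random variable that determines $U$. Sort $C_1,\dots,C_r$ in $U$, and let $B=E_s^{(i)}$, where $(i,s)$ is drawn independently and uniformly from $0\le s<i\le r$. Put $a=\mathbb E\dim U$ and $c=\mathbb E\dim C$. Then
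$$\mathbb E\dim B=c,\qquad a\big(\mathbb E\dim(B\cap C)+c/r\big)\ge c^2.$$

*Proof:* The first claim follows from the equality case of (9). For the second, we may assume $a>0$. Put $C_{r+1}=C$. The pair $(E_s^{(i)},C)$ has the same law as $(E_s^{(i)},C_{i+1})$. By the equality case of (8) and telescoping,
$$\binom{r+1}2\mathbb E\dim(B\cap C)=\sum_{0\le s<i\le r}\mathbb E\big[\Delta_s^{(i+1)}-\Delta_{s-1}^{(i)}\big]=\sum_{s=0}^{r-1}\mathbb E\,\Delta_s^{(r+1)}.$$
By (10), the last sum is at least $\sum_{l=1}^r((r+1)c-la)^+$. Terms with $l>r$ would vanish, because $c\le a$. So (11) gives $\mathbb E\dim(B\cap C)\ge c^2/a-c/r$. ∎

### C. The $K$ rounds

**Lemma 4.** Let $R=R^\star_\infty(M)$. There are nonnegative numbers $x_j,y_j$ for $0\le j<K$, and $z_j$ for $0\le j\le K$, with the following properties. Put $\delta_j=y_{j-1}-x_j$ for $j\in[K-1]$, $\delta_K=0$, and $G_j=y_{j-1}+(K-j)\delta_j$ for $j\in[K]$. Then:

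- (a) $x_0=1-\frac R{NK}$ and $y_0\ge1-\frac RK$.
- (b) $\delta_j\ge0$ and $x_{j-1}y_j\ge x_j^2$ for $j\in[K-1]$.
- (c) $M\ge G_1+\cdots+G_K$.
- (d) $G_j\ge z_j$ for $j\in[K]$, and $z_{j-1}z_{j+1}\ge z_j^2$ for $j\in[K-1]$.
- (e) $z_0\le x_0$ and $z_1\ge y_0-(K-1)^2\delta_1$.

*Proof:* Fix $r\ge1$ and a scheme for $K_{\rm u}$ users with linear answers and memory $M$. Draw the following objects.

- Draw $\omega$.
- Given $\omega$, draw independently for each $(j,i)\in[K]\times[r]$ a uniform demand vector $\boldsymbol\theta^{j,i}$ and a completion for it, with kernel $\Lambda_{j,i}$. Let $\Lambda$ be one more such sample.
- Independently, draw a uniform permutation $\sigma$ of $[K]$.
- Independently for each $j\in[K]$, draw $(i_j,s_j)$ uniformly from $0\le s<i\le r$.

Let $B_0=V$. In round $j$, sort the subspaces
$$C_{j,i}=(B_{j-1}\cap\Lambda_{j,i})^{\langle\sigma_j\rangle},\qquad i\in[r],$$
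in $U_j=B_{j-1}^{\langle\sigma_j\rangle}$, and set $B_j=E_{s_j}^{(i_j)}$. The vectors of $B_j$ vanish on messages $\sigma_1,\dots,\sigma_j$, so $B_K=0$. For $0\le j<K$, define $x_j$ and $y_j$ by
$$(K-j)x_jL=\mathbb E\dim B_j,\qquad(K-j)y_jL=\mathbb E\dim(B_j\cap\Lambda).$$
By Lemma 3, $\mathbb E\dim B_j=\mathbb E\dim C_{j,1}$. Therefore
$$\gamma_{j,i}:=\dim(B_{j-1}\cap\Lambda_{j,i})-\dim C_{j,i}$$
has mean $G_jL$. It also satisfies $0\le\gamma_{j,i}\le L$.

*Property (a)* is (7), with the load of the chosen scheme in place of $R$.

*Property (b).* Given the earlier rounds, $\sigma_j$ is uniform on the $K-j+1$ remaining messages. Apply (∗) to $B_{j-1}\cap\Lambda_{j,1}$ and to $B_{j-1}$. This gives
$$x_j\le y_{j-1},\qquad\mathbb E\dim U_j\le(K-j)x_{j-1}L.$$
Now apply Lemma 3 with $C=(B_{j-1}\cap\Lambda)^{\langle\sigma_j\rangle}$, noting that $B_j\cap C=B_j\cap\Lambda$. We obtain $x_{j-1}(y_j+1/r)\ge x_j^2$.

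*Property (c).* Let $\mathcal E$ be the event that some user $u$ has $\theta^{j,i}_u=\sigma_j$ for all $(j,i)$. It fails with probability $(1-K^{-Kr})^{K_{\rm u}}$. On $\mathcal E$, take the first such user and put $\phi=\phi_{Z_u}$. By Lemma 1, for every $j$ and $i$,
$$\phi(B_{j-1})\ge\phi(B_{j-1}\cap\Lambda_{j,i})=\phi(C_{j,i})+\gamma_{j,i}.$$
Take $i=s_j+1$ and average over $(i_j,s_j)$ alone. By (9), the average of $\phi(C_{j,s_j+1})$ is at least that of $\phi(B_j)$.

Neither $\mathcal E$ nor $u$ depends on the index pairs. Chaining the $K$ rounds therefore shows that, on $\mathcal E$, the average of $\sum_j\gamma_{j,s_j+1}$ over all index pairs is at most $\phi(V)\le ML$. Outside $\mathcal E$ it is at most $KL$. Hence
$$\sum_{j=1}^KG_j\le M+K(1-K^{-Kr})^{K_{\rm u}}.$$

*Property (d).* Let $\mathcal W_k$ be the space of vectors supported on message $k$, and put $P_{k,0}=V\cap\mathcal W_k$. Obtain $P_{k,j}$ by sorting the spaces $P_{k,j-1}\cap\Lambda_{j,i}$ in $P_{k,j-1}$ and selecting with the same pair $(i_j,s_j)$. These spaces do not depend on $\sigma$. Define
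$$z_j=\frac1{KL}\sum_k\mathbb E\dim P_{k,j}.$$
Lemma 3, with $k$ uniformly random, gives
$$z_j=\frac1{KL}\sum_k\mathbb E\dim(P_{k,j-1}\cap\Lambda),\qquad z_{j-1}(z_{j+1}+1/r)\ge z_j^2.$$

Since sorting is monotone, $P_{k,j-1}\subseteq B_{j-1}$ whenever $k\notin\{\sigma_1,\dots,\sigma_{j-1}\}$. Thus $P_{\sigma_j,j-1}\cap\Lambda_{j,1}$ lies in $B_{j-1}\cap\Lambda_{j,1}$. It meets $C_{j,1}$ trivially, so its dimension is at most $\gamma_{j,1}$. Taking expectations gives $z_j\le G_j$.

*Property (e).* The spaces $P_{k,0}$ form a direct sum inside $V$, so $z_0\le x_0$. Next, $\Lambda\cap\mathcal W_k=\bigcap_{k'\ne k}\Lambda^{\langle k'\rangle}$. The codimension of $\Lambda^{\langle k'\rangle}$ in $\Lambda$, averaged over $k'$, has mean $G_1L$. Hence
$$z_1\ge Ky_0-(K-1)G_1=y_0-(K-1)^2\delta_1.$$

Finally, let $r\to\infty$. Let $K_{\rm u}$ grow fast enough that $\Pr(\mathcal E)\to1$, and choose schemes whose loads tend to $R^\star_\infty(M)$. All the numbers are bounded, so a subsequence converges. Its limit satisfies (a)–(e). ∎

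### D. Proof of Theorem 2

Let $p>0$ and apply Lemma 4 at $M=M_p$. The case $p=0$ then follows by monotonicity in $M$. Define
$$\lambda_j=jp^{j-1}y_0-(j-1)p^jx_0.$$
We first show that $M\ge\sum_{j=1}^K\lambda_j$.

By (b) and the AM–GM inequality, $y_j\ge2px_j-p^2x_{j-1}$. With $e_j=y_j-px_j$, we therefore have
$$e_j\ge p(e_{j-1}-\delta_j),\qquad y_j=e_j+p(y_{j-1}-\delta_j).$$
Induction gives $e_j\ge p^je_0-\sum_{i=1}^jp^{j-i+1}\delta_i$, and then
$$y_{j-1}\ge\lambda_j-\sum_{i=1}^{j-1}(j-i+1)p^{j-i}\delta_i.$$
Consequently, for any $J\in[K]$,
$$\sum_{j=1}^JG_j\ge\sum_{j=1}^J\lambda_j+\sum_{i=1}^J\delta_i\Big[K-i-\sum_{s=2}^{J-i+1}sp^{s-1}\Big].\tag{12}$$
Similarly, (d) shows that $z_j/p^j$ is a convex sequence. Together with (e), this gives
$$G_j\ge z_j\ge jp^{j-1}z_1-(j-1)p^jz_0\ge\lambda_j-(K-1)^2jp^{j-1}\delta_1.\tag{13}$$

*Case $p\le1/2$.* Take $J=K$. Since $sp^{s-1}\le1$, every bracket in (12) is nonnegative.

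*Case $1/2<p\le1-2/\sqrt K$.* Here $v=\sqrt K>4$. Take $J=\lceil3K/4\rceil$, and use (13) for $j>J$. We have
$$\sum_{s\ge2}sp^{s-1}=(1-p)^{-2}-1\le K/4-1.$$
So every bracket in (12) is nonnegative, and the first is at least $3K/4$.

The tail $\sum_{j>J}jp^{j-1}$ equals $p^J(J(1-p)+1)/(1-p)^2$ and increases with $p$. At $p=1-2/v$, we have $p^J\le e^{-1.5v-1.5}$ and $J(1-p)+1\le2.25v$. Therefore
$$(K-1)^2\sum_{j>J}jp^{j-1}\le\frac K4\cdot2.25\,v^5e^{-1.5v-1.5}<\frac{3K}4.$$
The last step holds because $2.25\,v^5e^{-1.5v-1.5}$ decreases for $v\ge4$ and is below $1.3$ at $v=4$. The total coefficient of $\delta_1$ is thus nonnegative.

In both cases, (c) gives $M\ge\sum_j\lambda_j$. By (a),
$$M_p\ge\sum_{j=1}^K\Big[jp^{j-1}\Big(1-\frac RK\Big)-(j-1)p^j\Big(1-\frac R{NK}\Big)\Big].\tag{14}$$
The right side is strictly decreasing in $R$. At $R=R_p$ we have
$$1-\frac R{NK}=\frac{N-1}{N-p},\qquad1-\frac RK=p\,\frac{N-1}{N-p},$$
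so the right side equals $M_p$. Hence $R\ge R_p$.

It remains to check the stated range of $M$. First, $M_{1/2}\ge\frac23\cdot\frac34=\frac12$. For $K>16$, let $q=2/\sqrt K$ and $p=1-q$. Then $\frac{N-1}{N-p}\ge1-q$ and $p^K\le e^{-2\sqrt K}\le q^2$. So
$$M_p\ge\frac{(1-q)^2-p^K}{q}\ge\frac1q-2=\frac{\sqrt K}2-2.\qquad∎$$

## VII. Conclusion

For MuPIR with linear answers and arbitrary prefetching, we found the exact many-user load for all $K$ and $N$ and for caches up to order $\sqrt K$. We determined it within a factor of $1+O(K^{-1/2})$ at every memory size. In the exact range, the optimal scheme is binary and needs no cooperation in generating the queries.

This paper does not give the exact load for larger caches or for a fixed number of users. Its converses do not cover nonlinear answers.

## Appendix: Proof of Theorem 3

The lower bounds come from one lemma, applied once to the kernels of the caches and once to the kernels of the answers.

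**Lemma 5.** Let $C_1,\dots,C_m\subseteq V$ be random subspaces with $\mathbb E\dim V=\ell L>0$ and $\mathbb E(\dim V-\dim C_i)\le\alpha L$. Let $k_1,\dots,k_m$ be i.i.d. uniform on $[K]$ and independent of these subspaces. Suppose that a random rank function $\phi$ resolves $k_i$ on $C_i$ for every $i$. Put $c=(\ell+(K-1)\alpha)/K$. Then, for every integer $0\le T\le mc/\ell$,
$$\frac{\mathbb E\,\phi(V)}L\ge\frac T{T+1}\cdot\frac{\ell(\ell-\alpha)}{\ell+(K-1)\alpha}.$$

*Proof:* Assume $T\ge1$. For each $i$, choose $\dim C_i$ coordinates onto which $C_i$ projects bijectively. Let $\hat C_{i,k}\subseteq C_i$ consist of the vectors that vanish on the chosen coordinates in message $k$. Then
$$C_i^{\langle k\rangle}\subseteq\hat C_{i,k},\qquad\bigcap_k\hat C_{i,k}=0,\qquad\sum_k\dim\hat C_{i,k}=(K-1)\dim C_i.$$
Sort the spaces $\hat C_i=\hat C_{i,k_i}$ in $V$. Each has expected codimension at most $cL$.

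Write $E=E_s^{(i-1)}$. By (8), monotonicity and the hypothesis on $\phi$,
$$\Phi_s^{(i-1)}-\Phi_s^{(i)}\ge\phi(E)-\phi(E\cap\hat C_i)\ge\dim(E\cap C_i)-\dim(E\cap\hat C_i).$$
The label $k_i$ is independent of $(E,C_i)$. By (∗), the expectation of the right side is at least
$$\frac{\mathbb E\dim(E\cap\hat C_i)}{K-1}=\frac{\mathbb E\big[\Delta_s^{(i)}-\Delta_{s-1}^{(i-1)}\big]}{K-1}.$$
Sum over $i\in[m]$ and $0\le s<T$. Since $\Phi_s^{(0)}=(s+1)\phi(V)$ and $\Delta_s^{(0)}=(s+1)\dim V$,
$$(K-1)\binom{T+1}2\mathbb E\,\phi(V)\ge\sum_{i=1}^m\mathbb E\,\Delta_{T-1}^{(i)}-\binom T2\ell L.$$
By (10), $\mathbb E\,\Delta_{T-1}^{(i)}\ge(T\ell-ic)^+L$. Since $mc\ge T\ell$, (11) shows that the right side is at least $\frac12T^2\ell(\ell/c-1)L$. Rearranging proves the lemma. ∎

Consider a scheme with load $R$. We may assume $R<K$, since $\underline R(M)\le K$. Put $\ell=K-R/N$ and $\bar R=(1-1/N)R$. By (7), $\mathbb E(\dim V-\dim\Lambda)\le\bar RL$.

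*Linear schemes.* Take $m=K_{\rm u}$, $C_i=V\cap\ker Z_i$ and $\alpha=M$. Complete $\omega$ for the demand vector $(k_1,\dots,k_m)$. For the resulting queries, let $\phi=\phi_{A_{1:N}}$.

The cache $Z_i$ is a function of $W\bmod C_i$, so $\phi$ resolves $k_i$ on $C_i$ by (1) and Lemma 1. Also $\phi(V)=\dim V-\dim\Lambda$. Since $\ell\le K$, the integer $T$ of Theorem 3 satisfies $T\le mc/\ell$. Lemma 5 gives
$$\bar R\,\big(\ell+(K-1)M\big)\ge\tau\,\ell(\ell-M),\qquad\tau=\frac T{T+1}.\tag{15}$$

*Arbitrary caches.* Take $K^m$ users indexed by $u\in[K]^m$. Let $C_i$ be the kernel of a completion for the demand vector $\theta_u=u_i$, and let $\alpha=\bar R$. Put $\phi=\phi_{Z_u}$ with $u=(k_1,\dots,k_m)$. Lemma 5 applies with $T=\lfloor m/K\rfloor$, and $\phi(V)\le ML$. Letting $m\to\infty$ along schemes whose loads tend to $R^\star_\infty(M)$, we get
$$M\big(\ell+(K-1)\bar R\big)\ge\ell(\ell-\bar R).$$
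This is (15) with $\tau=1$.

*Lower bounds.* In both cases, (15) implies
$$\Big(1-\frac1N\Big)R\ge\tau f\Big(K-\frac RN\Big),\qquad f(\ell)=\frac{\ell(\ell-M)}{\ell+KM}.\tag{16}$$
Equation (3) says precisely that $\underline R$ satisfies (16) with equality and $\tau=1$. The function $f$ increases for $\ell\ge M$, and $K-\underline R/N\ge M$. So if $R\le\underline R$, then (16) gives $R\ge\tau\underline R$. This proves the lower bounds in (4) and (5).

*Upper bounds.* Let $\mu=M/K$ and $\eta=R^{\rm lin}_{K_{\rm u}}(M)/\underline R(M)$. Choose $p$ with $M_p=M$, and put $\xi=R_p/K$. By (2),
$$(N-1)M\xi=(N-\xi)(1-\xi)(1-p^K)\le(N-\xi)(1-\xi).\tag{17}$$
The right side of (3) minus its left side is decreasing on $[0,1-\mu]$. By (17), it is nonnegative at $(1-\mu)\xi$. Hence $\rho\ge(1-\mu)\xi$, and Theorem 1 gives
$$\eta\le\frac1{1-\mu}.\tag{18}$$
This settles the case $M=0$.

For $M>0$, we use the product design [10, Theorem 2]. It is a linear scheme, and for $K'_{\rm u}$ users and each integer $t\in[K'_{\rm u}]$ it achieves the pair
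$$\Big(\frac{tK}{K'_{\rm u}},\ \frac{K'_{\rm u}-t}{t+1}\sum_{j=0}^{K-1}N^{-j}\Big).$$
Take $t=\lfloor\mu K'_{\rm u}\rfloor$, let $K'_{\rm u}\to\infty$, and discard the extra users. This gives
$$R^{\rm lin}_{K_{\rm u}}(M)\le\frac N{N-1}\cdot\frac{K-M}M.\tag{19}$$
On the other hand, (3) implies $\rho\ge N(1-\mu)/((N-1)M+N+1)$. Therefore
$$\eta\le1+\frac{N+1}{(N-1)M}\le1+\frac3M.$$
If $\eta\ge1$, combining this with (18) gives $(\eta-1)(1-1/\eta)\le3/K$. Hence $\eta\le1+\epsilon_K$. This holds for every $K_{\rm u}$, so it proves the upper bounds in both (4) and (5). ∎
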